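# Analog Gradient Aggregation for Federated Learning Without Smoothness or Strong Convexity: Linear Convergence and Its Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies federated learning over a noisy multiple-access channel with a per-round power constraint. Guo, Liu, and Lau proved that analog gradient aggregation converges linearly down to a prescribed accuracy for smooth, strongly convex losses with bounded gradients, at a rate that vanishes with that accuracy. We obtain linear convergence to the exact optimal value for arbitrary convex losses on a known convex body, given a bound on the range of the global objective. We assume exact subgradients, perfect transmitter channel knowledge, an error-free downlink, and unrestricted computation. If the channel gains are bounded below, the expected optimality gap after $T$ rounds decays as $\exp(-cT/(Bn))$. Here $B$ is the model dimension, $n=1+\ln(2B)/\ln(1+\rho)$, and $\rho$ is the per-symbol signal-to-noise ratio. This rate does not depend on the accuracy, the conditioning, the data heterogeneity, or the number of clients $K$. Under Rayleigh fading, $n$ gains at most a factor $O(\ln(2KB))$ when $\rho$ is constant. On equal-gain channels, among schemes that evaluate the losses at one broadcast model per round, the worst-case exponent is optimal within a factor $O(\ln(2B))$, and within a constant factor when $\rho$ is at least a fixed positive power of $B$.**

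***Index Terms*—Cutting-plane method, federated learning (FL), linear convergence, nonsmooth optimization, over-the-air transmission.**

## I. Introduction

In wireless federated learning (FL), many clients train one model while their data stay on the devices. Analog gradient aggregation (AGA) lets all clients use the same radio resource, so that the channel itself adds their gradients. The cost of a round then does not grow with the number of clients, but the server receives only a noisy sum.

Guo, Liu, and Lau [1] adapt the transceiver to the local gradient norms and the learning rate to the quality of the received sum. Their main result [1, Th. 1] assumes $L$-smooth, $\mu$-strongly convex local objectives and a bound $C_0$ on the weighted squared local gradients. Until the expected gap reaches $\varepsilon$, it contracts in each round by the factor

$$1-\frac{\mu}{L}\left(1+\frac{C_0}{4\mu\rho\varepsilon}\right)^{-1},\tag{1}$$

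where $\rho$ is the per-symbol signal-to-noise ratio (SNR) of the weakest client. This factor tends to one as $\varepsilon\to0$, so the guaranteed number of rounds is of order $\varepsilon^{-1}\ln(1/\varepsilon)$. Other analyses for smooth, strongly convex objectives give linear convergence to an error floor [2], [3] or an $O(1/T)$ gap [4], [5]. For general convex objectives, the over-the-air results [6], [7] concern stochastic gradients and have polynomial rates.

On error-free digital links, cutting-plane methods reach high accuracy without smoothness. Tsitsiklis and Luo [8] minimize a sum of two convex functions in dimension $B$ with $O(B^2\ln(1/\varepsilon)\ln(B/\varepsilon))$ bits. Vempala, Wang, and Woodruff [9] use $O(\ln B)$ bits per coordinate of a cut when each constraint belongs to one party. The closest result for sums is that of Ghadiri *et al.* [10, Th. 1.13]. For $K$ Lipschitz functions of all $B$ variables, it uses $O(KB^2\ln B\ln(KB/\varepsilon))$ bits. At $O(B)$ bits per round, this is of order $KB\ln B\ln(KB/\varepsilon)$ rounds, even without transmission errors.

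In this article, we reach accuracy $\varepsilon$ in $O(B\ln(2B)\ln(B/\varepsilon))$ rounds over the noisy channel, for any $K$. This figure is for constant SNR, gains bounded below, and an objective of unit range. To our knowledge, no earlier result gives a linear rate independent of $K$ for nonsmooth objectives over this channel. The issues and contributions are as follows.

1) *Discontinuous and Canceling Gradients:* Nonsmooth local gradients can jump between nearby models, and their sum can be arbitrarily smaller than its terms. Each client therefore compares its gradient with the one at a stored anchor. We show that any nonnegative combination of these differences, with weights at most one, is an approximate cutting plane. Clients with large differences can then simply normalize them, and the server never has to learn their scale.

2) *Linear Convergence With an Accuracy-Free Rate:* Transmission failures keep occurring during training. We design an update that recovers from them, and prove the exponential bound of Theorem 1. It needs no smoothness, strong convexity, bound on the local gradients, or feedback of gradient norms.

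3) *Limits on the Rate:* For schemes that evaluate the losses only at the broadcast models, we bound the best worst-case exponent from above (Theorem 2 and Corollary 1). On equal-gain channels the bounds match within $O(\ln(2B))$ at every SNR.

Several ingredients are known. Lattice refinement of over-the-air sums goes back to Nazer and Gastpar [11]; see also [12]. Gradient differences are used in [13]. Our update is a soft form of the center-of-gravity method [14], and multiplicative updates of a log-concave density were used against corrupted feedback in [15]. Backtracking after a failed noisy test comes from [16]. Our lower bound uses the hidden-subspace idea of [17], which was applied to binary gradient queries in [18].

Section II gives the model. Sections III and IV design the transceiver and the learning algorithm. Section V analyzes convergence, Section VI discusses the result, and Section VII concludes. Throughout, $x^+=\max\{x,0\}$, $\|\cdot\|$ is the Euclidean norm, and $c_1,C_1,C_2$ are positive absolute constants.

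## II. Learning Model and Basic Assumptions

### A. Gradient-Aggregation Federated Learning

A server with $M$ antennas and $K$ single-antenna clients solve

$$\min_{\mathbf w\in\mathcal W}\ f(\mathbf w)=\sum_{k=1}^K d_kf_k(\mathbf w),$$

where $d_k>0$ and $\mathcal W\subset\mathbb R^B$ is a known compact convex set with nonempty interior. Let $\mathbf w^*$ be a minimizer and $f^*=f(\mathbf w^*)$.

In round $t$, the server broadcasts a model $\mathbf w_t\in\mathcal W$ and control information over an error-free link. Client $k$ evaluates $f_k(\mathbf w_t)$ and a subgradient $\mathbf g_k(\mathbf w_t)$. It then transmits $\mathbf s_{k,t}\in\mathbb C^B$ with $\|\mathbf s_{k,t}\|^2\le P$. The server receives

$$\mathbf y_{t,b}=\sum_{k=1}^K\mathbf h_{k,t}s_{k,t,b}+\mathbf z_{t,b},\qquad b=1,\dots,B,$$

with independent noise $\mathbf z_{t,b}\sim\mathcal{CN}(0,\sigma_0^2\mathbf I_M)$. The channels are independent of the data and the noise. The bandwidth and power per round are those of [1]. We use both quadratures, and there is no separate uplink for gradient norms.

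A *gradient aggregation scheme* is any randomized rule of this form. Each client may use all the broadcasts, channel coefficients, and local evaluations that it has seen, but has no other access to $f_k$. After $T$ rounds, the server outputs $\hat{\mathbf w}\in\mathcal W$. We write $\Delta_T=\mathbb E[f(\hat{\mathbf w})]-f^*$ and $\mathbf g=\sum_kd_k\mathbf g_k$.

### B. Basic Assumptions

*Assumption 1 (Convexity):* Each $f_k$ is convex and continuous on $\mathcal W$, with a chosen subgradient at every point. A number $G>0$ with $\max_{\mathcal W}f-f^*\le G$ is known.

*Assumption 2 (Channel):* A number $h_0>0$ is known. In each round, the server uses a unit beamformer $\mathbf v_t$, and client $k$ knows $\mathbf v_t^H\mathbf h_{k,t}$. One of the following holds.

- (a) *Bounded gains:* $|\mathbf v_t^H\mathbf h_{k,t}|\ge h_0$ for all $k$ and $t$.
- (b) *Rayleigh fading:* The $\mathbf h_{k,t}$ are i.i.d. $\mathcal{CN}(0,h_0^2\mathbf I_M)$, and $\mathbf v_t$ selects the first antenna.

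Define $\rho=Ph_0^2/(B\sigma_0^2)$ and

$$n=\begin{cases}1+\ln(2B)/\ln(1+\rho)&\text{in case (a)},\\ \ln(2B)\,[\ln(2KB)+1/\rho]&\text{in case (b)}.\end{cases}\tag{2}$$

Case (a) is the situation in which (1) is uniform over the rounds.

### C. Illustration With Application Examples

Suppose that the assumptions of [1] hold and that the unconstrained minimizer lies in a known ball of radius $R$. Then Assumption 1 holds on that ball with $G=2LR^2$. Assumption 1 also covers regression with rank-deficient data, unregularized softmax regression, the hinge and absolute-value losses, and $\ell_1$ penalties. It restricts only the range of the sum $f$, so the local objectives may be arbitrarily large and dissimilar.

## III. Transceiver Design for Analog Aggregation

We fix the following parameters, which are not optimized:

$$H=10^8B^3,\qquad J=11B,\qquad \gamma=\frac1{200B}.$$

The learning algorithm uses the channel through a single operation, called the *adder*. Each client supplies $\mathbf u_k\in[-1,1]^{2B}$, padding shorter vectors with zeros, and the server estimates $\sum_k\mathbf u_k$. A call *fails* if the Euclidean error exceeds $H^{-2}$.

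The clients first send their vectors by channel inversion. They then send successive magnifications of the vectors, reduced modulo a lattice. Nothing is quantized, so no error accumulates over the clients.

*Lemma 1 (Adder):* Under Assumption 2, there is an adder that uses $n_0\le C_1n$ rounds and always meets the power constraint. Conditionally on the past, it fails with probability at most $1/H$.

*Proof:* See Appendix A. ∎

## IV. Learning Algorithm Design

### A. Model Update by Soft Cuts

A *penalty* is a continuous convex function $\varphi:\mathcal W\to[0,\infty)$. It defines the probability density $e^{-\varphi}/Z(\varphi)$ on $\mathcal W$, where $Z(\varphi)=\int_{\mathcal W}e^{-\varphi}$. Let $\mathbf c$ and $\boldsymbol\Sigma$ be its mean and covariance. Every affine function can be written as

$$\ell(\mathbf w)=\ell_0+\langle\bar{\boldsymbol\ell},\boldsymbol\Sigma^{-1/2}(\mathbf w-\mathbf c)\rangle .$$

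We identify $\ell$ with its coordinates $(\ell_0,\bar{\boldsymbol\ell})\in\mathbb R^{B+1}$. Their Euclidean norm $\|\ell\|_\varphi$ is the root mean square of $\ell$ under the density. Their largest absolute value is denoted by $\|\ell\|_\infty$. We call $\ell$ *centered* if $\ell_0=0$.

The server starts from $\varphi_0=0$. A *cut* by a nonzero centered $\ell$ is the update

$$\varphi_{m+1}=(1-\gamma)(\varphi_m+X_m^+),\qquad X_m=\ell/\|\ell\|_{\varphi_m}.\tag{3}$$

The factor $1-\gamma$ gradually erases wrong cuts.

*Lemma 2 (Properties of Penalties):* Let $\varphi$ be a penalty, let $\ell$ be affine, and let $X$ be centered with $\|X\|_\varphi=1$. Then:

1. $|\ell(\mathbf w)|\le5(B+\varphi(\mathbf w))\|\ell\|_\varphi$ for all $\mathbf w\in\mathcal W$.
2. $Z(\lambda\varphi)\le\lambda^{-(B+\min\varphi)}Z(\varphi)$ for $0<\lambda\le1$.
3. $\max_{\mathcal W}X\ge1/e$ and $Z(\varphi+X^+)\le e^{-0.06}Z(\varphi)$.
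4. $\|\ell\|_{(1-\gamma)(\varphi+X^+)}\le2\|\ell\|_\varphi$.

*Proof:* See Appendix B. ∎

Call the cut (3) *sound* for a set $\mathcal Q\subseteq\mathcal W$ if

$$X_m(\mathbf w)\le\frac{B+\varphi_m(\mathbf w)}{800B^2}\qquad\text{for all }\mathbf w\in\mathcal Q.$$

*Lemma 3 (Recovery From Wrong Cuts):* Let $\mathcal Q$ have positive volume. If at most $E$ of the first $m$ cuts are unsound for $\mathcal Q$, then $\varphi_m\le J^E$ on $\mathcal Q$, and

$$m\le25\left(1+\ln\frac{\operatorname{vol}\mathcal W}{\operatorname{vol}\mathcal Q}\right)+600\,EB\ln J.$$

*Proof:* See Appendix C. ∎

### B. Anchored Gradient Differences

For a point $\mathbf a\in\mathcal W$, called an *anchor*, define

$$\tau_k^{\mathbf a}(\mathbf w)=d_k\langle\mathbf g_k(\mathbf a),\mathbf w-\mathbf a\rangle,\qquad\tau^{\mathbf a}=\sum_k\tau_k^{\mathbf a}.$$

At the current mean $\mathbf c$, client $k$ forms the centered function

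$$V_k(\mathbf w)=d_k\langle\mathbf g_k(\mathbf c)-\mathbf g_k(\mathbf a),\mathbf w-\mathbf c\rangle .$$

Put $D_k(\mathbf w)=d_k[f_k(\mathbf w)-f_k(\mathbf a)]-\tau_k^{\mathbf a}(\mathbf w)$. The subgradient inequalities at $\mathbf a$ and $\mathbf c$ give $D_k\ge0$ and $V_k(\mathbf w)\le D_k(\mathbf w)-D_k(\mathbf c)\le D_k(\mathbf w)$. Hence, for any weights $\omega_k\in[0,1]$,

$$\sum_k\omega_kV_k(\mathbf w)\le\sum_kD_k(\mathbf w)=f(\mathbf w)-f(\mathbf a)-\tau^{\mathbf a}(\mathbf w).\tag{4}$$

The right side involves only the global objective. If $\tau^{\mathbf a}$ is small, it is bounded above by a small quantity at all nearly optimal points. Each client can therefore scale down its own $V_k$ by a factor unknown to the server without invalidating the cut.

### C. Overall Proposed Algorithm

Given $T$, set

$$N=\left\lfloor\frac T{3n_0}\right\rfloor,\qquad\Lambda=\frac N{2000B},\qquad\delta_*=3Ge^{-2\Lambda}.$$

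The state consists of the number $m$ of cuts, the penalty $\varphi=\varphi_m$, and a stack of anchors $\mathbf a_0,\dots,\mathbf a_j$. The current *scale* is

$$\delta=3G\,2^{m-j}.$$

Initially $m=j=0$, and $\mathbf a_0$ is the centroid of $\mathcal W$, which is broadcast in the first round. The clients store their subgradients at the anchors. The algorithm performs $N$ *steps*. In each step, $\mathbf a=\mathbf a_j$ is the top anchor, and all coordinates refer to the current $\varphi$.

1) *Test:* The server broadcasts $\xi$, drawn uniformly from $[1,2]$. The clients add the coordinatewise fractional parts of $\xi\tau_k^{\mathbf a}/(H\delta)$. The server reduces the output modulo one to $\mathbf r\in[-\frac12,\frac12)^{B+1}$. If $\|\mathbf r\|>3/H$, the step ends, and $\mathbf a$ is popped unless $j=0$. Otherwise the test *passes*, and the server sets $\hat\tau^{\mathbf a}=H\delta\,\mathbf r/\xi$.

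2) *Vote:* If $\delta\le\delta_*$, the server records $\mathbf a$ as a *vote*, and the step ends.

3) *Query:* The server broadcasts $\mathbf c$, and the clients compute $V_k$. Client $k$ is *loud* if $\|V_k\|_\infty>H\delta$. Its *class* is the index and sign of its first coordinate of largest magnitude, so there are $2B$ classes. Loud clients add the indicator vectors of their classes, and the others supply zero. The server rounds the output to integer counts.

4) *Loud Case:* If some count is positive, the server names the first such class. Its members add $V_k/\|V_k\|_\infty$, and the others supply zero. The server reads the output as a centered function $\hat V$ and cuts by it, unless $\hat V=0$. The step ends.

5) *Quiet Case:* Otherwise, the clients that are not loud add $V_k/(H\delta)$, and the others supply zero. Let $\hat\tau^{\mathbf c}$ be the centered function whose last $B$ coordinates are $H\delta$ times the output plus those of $\hat\tau^{\mathbf a}$. If $\|\hat\tau^{\mathbf c}\|_\varphi\le\delta/4$, the server pushes $\mathbf c$ onto the stack. Otherwise it cuts by $\hat\tau^{\mathbf c}$.

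The output $\hat{\mathbf w}$ is a centerpoint of the votes, or $\mathbf a_0$ if there are none. A *centerpoint* of a finite multiset in $\mathbb R^B$ is a point such that every closed half-space containing it contains at least a fraction $1/(B+1)$ of the multiset. One always exists [19, Sec. 1.4], and it lies in the convex hull of the multiset.

Each step makes at most three adder calls and evaluates subgradients at no more than one new point. All adder inputs lie in $[-1,1]^{2B}$, even after failures.

## V. Convergence Analysis

### A. Analysis of One Step

Call the anchor at height $i$ *valid* if $\|\tau^{\mathbf a_i}\|_{\varphi_m}\le3G\,2^{m-i}$. Call a step *faulty* if an adder call fails, or if the test passes although $\|\tau^{\mathbf a}\|_\infty>H\delta/8$. Call it *idle* if it produces no pop, push, cut, or vote. Let

$$\mathcal Q=\{\mathbf w\in\mathcal W:f(\mathbf w)\le f^*+\delta_*/H\}.$$

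*Lemma 4 (Quality of a Step):* Under Assumptions 1 and 2:

1. Conditionally on the past, a step is faulty with probability at most $75/H$.
2. The anchor $\mathbf a_0$ is valid, and a valid anchor stays valid while it is on the stack.
3. In a nonfaulty step, a valid top anchor passes the test, and passing implies $\|\tau^{\mathbf a}\|_\varphi\le4\delta$.
4. A nonfaulty step is not idle. Any anchor that it pushes is valid, and any cut that it makes is sound for $\mathcal Q$.

*Proof:* See Appendix D. ∎

### B. Linear Convergence

The next bound is deterministic. It allows arbitrary adder outputs in the faulty steps.

*Lemma 5 (Gap After Few Faults):* Under Assumption 1, suppose that $\Lambda\ge\ln J$ and that at most $\Lambda/\ln J$ steps are faulty. Then $f(\hat{\mathbf w})-f^*\le66Ge^{-\Lambda}$.

*Proof:* See Appendix E. ∎

***Theorem 1 (Linear Convergence for Convex Objectives):*** Under Assumptions 1 and 2, for every $B$, $K$, $\rho>0$, and $T$, the proposed scheme uses at most $T$ rounds, always meets the power constraint, and achieves

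$$\Delta_T\le70\,BG\exp\left(-\frac{c_1T}{Bn}\right),\tag{5}$$

with $n$ given by (2). In particular, for $0<\varepsilon\le G$, an expected gap $\varepsilon$ is reached with $O(Bn\ln(2BG/\varepsilon))$ rounds and $O(B\ln(2BG/\varepsilon))$ subgradient evaluations per client.

*Proof:* If $\Lambda<\ln J$, then $\Delta_T\le G\le11BGe^{-\Lambda}$. Otherwise, let $F$ be the number of faulty steps. By Lemma 4(1),

$$\mathbb E[J^{2F}]\le(1+75J^2/H)^N\le e^{\Lambda},$$

because $75J^2N/H=0.1815\Lambda$. Markov's inequality gives $\Pr(F>\Lambda/\ln J)\le e^{-\Lambda}$. The gap never exceeds $G$, so Lemma 5 yields $\Delta_T\le67Ge^{-\Lambda}$. Finally,

$$\Lambda\ge\frac T{6000Bn_0}-\frac1{2000},$$

and $n_0\le C_1n$. This proves (5). Each client evaluates at most $N+1$ subgradients, which gives the last claim. ∎

### C. Limits on the Convergence Rate

The loss of a factor $B$ in the exponent cannot be avoided, even after accounting for the channel capacity.

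***Theorem 2 (Lower Bound on the Gap):*** Let $B\ge2$ and $\mathcal W=[-1,1]^B$. Suppose that $\mathbb E\|\mathbf h_{1,t}\|^2\le h_1^2$ for all $t$, and put $\rho_1=Ph_1^2/(B\sigma_0^2)$. For every $T$ and every gradient aggregation scheme, some instance satisfying Assumption 1 has

$$\Delta_T\ge c_B\,G\,(T+1)^{-4/B}(1+\rho_1)^{-9T/B},$$

where $c_B>0$ depends only on $B$.

*Proof:* See Appendix F. ∎

*Corollary 1 (Optimal Exponent):* Let $B\ge2$, $\mathcal W=[-1,1]^B$, $M=1$, and $|h_{k,t}|=h_0$ for all $k,t$. Let $\Delta_T^*$ be the minimax expected gap of gradient aggregation schemes under Assumption 1. For every $K$,

$$\frac{c_1}{Bn}\le\liminf_{T\to\infty}\frac{-\ln\Delta_T^*}T\le\limsup_{T\to\infty}\frac{-\ln\Delta_T^*}T\le\frac{C_2\min\{1,\ln(1+\rho)\}}B,$$

with $n$ as in case (a). The two sides differ by a factor $O(\ln(2B))$. If $\rho\ge B^a$ for a fixed $a>0$, both are $\Theta(1/B)$.

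*Proof:* Theorems 1 and 2 give the left inequality and the upper bound $9\ln(1+\rho)/B$.

For the upper bound $C_2/B$, we use [20, Th. IV.2]. It provides a finite family of convex functions on the cube, $1$-Lipschitz in $\|\cdot\|_\infty$, together with a first-order oracle. Finding an $\varepsilon$-minimum of a uniformly random member, with error probability at most $1/4$, requires $\Omega(B\ln(1/\varepsilon))$ queries in expectation.

Give client 1 such a function multiplied by $G/(2d_1)$, and give the other clients zero. If $\Delta_T^*<G\varepsilon/8$, simulating a scheme solves this problem with $T+1$ queries, by Markov's inequality. Hence $\ln(G/\Delta_T^*)=O(1+T/B)$. The last two claims follow from (2). ∎

## VI. Discussions

*Comparison With the Earlier Rate:* By (1), the number of rounds that [1] needs per constant-factor reduction of the gap is of order

$$\frac L\mu\left(1+\frac{C_0}{4\mu\rho\varepsilon}\right).$$

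Theorem 1 replaces this quantity by $O(Bn)$. For each fixed problem covered by [1], with a known ball containing the minimizer, the new rate is therefore better at all sufficiently small $\varepsilon$. For a large, well-conditioned model at coarse accuracy, (1) can still be the better bound.

*Implementation:* Theorem 1 concerns a new transceiver and update rule, not the learning rate of [1]. It counts communication rounds and subgradient evaluations only. The scheme uses exact means, covariances, centerpoints, and nearest lattice points, and its constants are large. We make no claim about running time or practical performance. The budget $T$ is fixed in advance, but restarting with doubled budgets removes this requirement at the cost of a constant factor in the exponent.

*Remaining Gaps:* We do not know whether the factor $\ln(2B)$ at bounded SNR, or the factor $\ln(2KB)$ under Rayleigh fading, is necessary. The converse results do not cover clients that evaluate their losses at privately chosen points.

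## VII. Conclusion

With exact subgradients and perfect channel knowledge, over-the-air aggregation converges linearly for every convex FL problem on a known convex body with a known range bound. If the channel gains are bounded below, the exponent depends only on the model dimension and the SNR. On equal-gain channels, it is optimal among gradient aggregation schemes within a logarithmic factor in the dimension.

## Appendix A: Proof of Lemma 1

In every dimension, there is a lattice whose covering radius is at most three times its packing radius [21]. Take such a lattice $\mathcal L\subset\mathbb R^{2B}\cong\mathbb C^B$ with packing radius $\sqrt{2B}$. Let $[\mathbf u]$ denote $\mathbf u$ minus a nearest lattice point, so that $\|[\mathbf u]\|^2\le18B$.

For a real $q\ge2$ chosen below, put $I=\lceil\ln(\sqrt{2B}H^2)/\ln q\rceil$. Note that $2(I+1)\le H$. Client $k$ uses the vector $\mathbf u_k$ in layer 0 and $[q^i\mathbf u_k]$ in layer $i=1,\dots,I$. All these vectors have squared norm at most $18B$.

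*1) Decoding:* Suppose that in layer $i$ the server obtains $\mathbf Y_i$, the sum of the clients' vectors plus noise $\mathbf e_i$. Suppose also that the noise has independent centered Gaussian coordinates of variance at most $1/(320q^2)$. A Chernoff bound gives

$$\Pr\left(\|\mathbf e_i\|>\frac{\sqrt{2B}}{2q}\right)\le\Pr(\chi^2_{2B}>160B)\le2^Be^{-40B}\le H^{-2}.$$

Assume that none of these events occurs, and let $\mathbf S=\sum_k\mathbf u_k$. Set $\hat{\mathbf S}_0=\mathbf Y_0$, and let $\hat{\mathbf S}_i$ be the point of $\mathbf Y_i+\mathcal L$ nearest to $q\hat{\mathbf S}_{i-1}$.

By induction, $\hat{\mathbf S}_i=q^i\mathbf S+\mathbf e_i$. Indeed, this point belongs to the coset, and its distance from $q\hat{\mathbf S}_{i-1}$ is $\|\mathbf e_i-q\mathbf e_{i-1}\|<\sqrt{2B}$. It is therefore the unique nearest point. The output $q^{-I}\hat{\mathbf S}_I$ has error at most $H^{-2}$.

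*2) Bounded Gains:* Each client multiplies its vector by $\sqrt\alpha/(\mathbf v_t^H\mathbf h_{k,t})$, where $\alpha=Ph_0^2/(18B)$. The transmitted energy is at most $P$. The server beamforms, divides by $\sqrt\alpha$, and averages $r$ repetitions. The noise variance per real coordinate is $9/(\rho r)$.

Choose $q=\max\{2,\sqrt{\rho/2880}\}$ and $r=\lceil2880q^2/\rho\rceil$. Then the variance condition holds, and the failure probability is at most $(I+1)H^{-2}\le1/H$.

If $\rho\ge11520$, then $r=1$ and $\ln q=\Omega(\ln(1+\rho))$. Otherwise, $q=2$ and $r=O(1/\rho)=O(1/\ln(1+\rho))$. In both cases, $n_0=(I+1)r=O(n)$.

*3) Rayleigh Fading:* Take $q=2$ and $\alpha=Ph_0^2/(36B)$. Give each layer $r$ rounds, where $r$ is the smallest multiple of four that is at least

$$\max\{368640/\rho,\ 4\ln(KH^2)\}.$$

A client transmits, with the same inversion, in the first $r/4$ rounds in which $|\mathbf v_t^H\mathbf h_{k,t}|^2\ge h_0^2/2$. It is silent otherwise, so the power constraint holds.

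Each round qualifies with probability $e^{-1/2}$. By Hoeffding's inequality, the probability that some client has fewer than $r/4$ qualifying rounds is at most $Ke^{-r/4}\le H^{-2}$.

The server adds the $r$ beamformed outputs and divides by $\sqrt\alpha\,r/4$. The noise variance is $288/(\rho r)\le1/1280$, as required. The failure probability is at most $2(I+1)H^{-2}\le1/H$, and $n_0=(I+1)r=O(n)$.

## Appendix B: Proof of Lemma 2

Let $\mathbf w_0\in\mathcal W$ and $0<\lambda\le1$. Restrict the integral to $\lambda\mathcal W+(1-\lambda)\mathbf w_0\subseteq\mathcal W$ and use convexity. For any nonnegative $\Psi$, this gives

$$\int_{\mathcal W}\Psi e^{-\varphi}\ge\lambda^Be^{-(1-\lambda)\varphi(\mathbf w_0)}\int_{\mathcal W}\Psi(\lambda\mathbf w+(1-\lambda)\mathbf w_0)\,e^{-\lambda\varphi(\mathbf w)}\,d\mathbf w.\tag{6}$$

*1) Pointwise Bound:* Put $s=1/[2(B+\varphi(\mathbf w_0))]$, $\lambda=1-s$, and $\Psi=\ell^2$. The prefactor in (6) is at least $1-s(B+\varphi(\mathbf w_0))=1/2$, and $e^{-\lambda\varphi}\ge e^{-\varphi}$. Hence

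$$\|\lambda\ell+s\ell(\mathbf w_0)\|_\varphi\le\sqrt2\|\ell\|_\varphi.$$

The triangle inequality gives $s|\ell(\mathbf w_0)|\le(1+\sqrt2)\|\ell\|_\varphi$, which proves the claim.

*2) Rescaling:* Take $\Psi=1$, let $\mathbf w_0$ minimize $\varphi$, and use $e^{-(1-\lambda)}\ge\lambda$.

*3) Progress:* Under the density, $X$ is log-concave with mean zero and variance one. Such a variable has $\Pr(X\ge0)\ge1/e$ and density at most one [22, Lemmas 5.4 and 5.5]. Thus $\Pr(X>s)\ge1/e-s$ for $s\ge0$. This gives $\max X\ge1/e$ and

$$1-\mathbb E[e^{-X^+}]\ge\int_0^{1/e}e^{-s}(1/e-s)\,ds=e^{-1/e}+e^{-1}-1>0.06.$$

*4) Change of Norm:* Let $\psi=\varphi+X^+$. Since $\mathbb E[X^+]\le1/2$, Jensen's inequality gives $Z(\psi)\ge e^{-1/2}Z(\varphi)$. Therefore $\|\ell\|_\psi\le e^{1/4}\|\ell\|_\varphi$.

Subtract a constant from $\psi$ so that its minimum, attained at $\mathbf w_0$, is zero. This changes none of the densities. Apply (6) to $\psi$ with $\lambda=1-\gamma$ and $\Psi=\ell^2$. Since $Z(\lambda\psi)\ge Z(\psi)$, we obtain

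$$\|\lambda\ell+\gamma\ell(\mathbf w_0)\|_{\lambda\psi}\le\lambda^{-B/2}\|\ell\|_\psi.$$

Part 1 gives $|\ell(\mathbf w_0)|\le5B\|\ell\|_\psi$. Consequently,

$$\|\ell\|_{\lambda\psi}\le\frac{\lambda^{-B/2}+5\gamma B}\lambda\,\|\ell\|_\psi\le1.04\,e^{1/4}\|\ell\|_\varphi\le2\|\ell\|_\varphi .$$

## Appendix C: Proof of Lemma 3

Set $U_0=1$. Let $U_{i+1}=\max\{1,(1-\gamma/2)U_i\}$ after a sound cut, and $U_{i+1}=JU_i$ after an unsound cut.

*1) Bound on the Penalty:* We show by induction that $\varphi_i\le U_i$ on $\mathcal Q$. Note that $B+U_i\le2BU_i$. After a sound cut,

$$\varphi_{i+1}\le(1-\gamma)(1+\gamma/2)U_i\le U_{i+1}\quad\text{on }\mathcal Q.$$

After an unsound cut, Lemma 2(1) gives $\varphi_{i+1}\le U_i+5(B+U_i)\le JU_i$ on $\mathcal Q$. Since $U_m\le J^E$, the first claim follows.

*2) Counting the Cuts:* Call a cut *regular* if it is sound and $U_i=1$. Every other sound cut either lowers $\ln U_i$ by at least $\gamma/2$ or returns $U_i$ to one. The latter happens at most $E$ times, and the total increase of $\ln U_i$ is at most $E\ln J$. The number of nonregular cuts, including the unsound ones, is therefore at most

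$$E(2\gamma^{-1}\ln J+2)\le401EB\ln J.$$

Define $\Phi_i=\ln Z(\varphi_i/U_i)$. Then $\Phi_0=\ln\operatorname{vol}\mathcal W$ and $\Phi_m\ge\ln\operatorname{vol}\mathcal Q-1$.

At a regular cut, $U_{i+1}=1$ and $\min(\varphi_i+X_i^+)\le2$. Parts 2 and 3 of Lemma 2 give

$$\Phi_{i+1}-\Phi_i\le-(B+2)\ln(1-\gamma)-0.06\le-0.04.$$

At any other cut, $\varphi_{i+1}/U_{i+1}\ge\lambda_i\varphi_i/U_i$, where $\lambda_i=(1-\gamma)U_i/U_{i+1}\le1$. Since $\min\varphi_i/U_i\le1$, Lemma 2(2) gives

$$\Phi_{i+1}-\Phi_i\le(B+1)\ln(1/\lambda_i).$$

This is at most $0.011$ for a sound cut, and at most $0.011+2B\ln J$ for an unsound cut. Summing, the number of regular cuts is at most

$$25\left(1+\ln\frac{\operatorname{vol}\mathcal W}{\operatorname{vol}\mathcal Q}\right)+161EB\ln J.$$

Adding the nonregular cuts proves the second claim.

## Appendix D: Proof of Lemma 4

Let $\boldsymbol\zeta\in\mathbb R^{B+1}$ be the coordinate vector of $\xi\tau^{\mathbf a}/(H\delta)$. If the first adder call succeeds, then

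$$\mathbf r\equiv\boldsymbol\zeta+\mathbf e\pmod{\mathbb Z^{B+1}},\qquad\|\mathbf e\|\le H^{-2}.$$

*1) Probability of a Fault:* Adder failures contribute at most $3/H$. Suppose that $\|\tau^{\mathbf a}\|_\infty>H\delta/8$, and fix a coordinate $i$ attaining this norm. Then $\zeta_i$ is uniform on an interval of length $l>1/8$.

If the call succeeds and the test passes, $\zeta_i$ is within $4/H$ of an integer. This event has probability at most $(8/H)(l+1)/l\le72/H$.

*2) Validity:* Initially, $\tau^{\mathbf a_0}$ is centered and satisfies $\tau^{\mathbf a_0}(\mathbf w)\le f(\mathbf w)-f(\mathbf a_0)\le G$. Lemma 2(3) gives $\|\tau^{\mathbf a_0}\|_{\varphi_0}\le eG\le3G$.

Every cut, sound or not, doubles the validity threshold. By Lemma 2(4), it at most doubles the norm. Pushes and pops affect neither quantity for the anchors that remain.

*3) The Test:* Consider a nonfaulty step. If the top anchor is valid, then $\|\boldsymbol\zeta\|\le2/H$. Hence $\mathbf r=\boldsymbol\zeta+\mathbf e$, and the test passes.

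Conversely, suppose that the test passes. Since the step is not faulty, $\|\tau^{\mathbf a}\|_\infty\le H\delta/8$. All coordinates of $\boldsymbol\zeta$ then have magnitude at most $1/4$, so again $\mathbf r=\boldsymbol\zeta+\mathbf e$. It follows that

$$\|\hat\tau^{\mathbf a}-\tau^{\mathbf a}\|_\varphi\le\delta/H,\qquad\|\tau^{\mathbf a}\|_\varphi\le4\delta.\tag{7}$$

*4) Cuts and Pushes:* A nonfaulty test cannot reject $\mathbf a_0$. Suppose that a nonfaulty step reaches the query, so that $\delta>\delta_*$. The rounded counts are then exact. Fix $\mathbf w\in\mathcal Q$ and write $R=B+\varphi(\mathbf w)\ge1$.

In the loud case, let $V=\sum V_k/\|V_k\|_\infty$, summed over the named class. The class is nonempty, and all its terms have the same entry $\pm1$ in one coordinate. Hence $\|V\|_\varphi\ge1$ and $\|\hat V\|_\varphi\ge1/2$, so a cut is made.

Apply (4) with $\omega_k=H\delta/\|V_k\|_\infty$ in the class and $\omega_k=0$ elsewhere. By (7) and Lemma 2(1),

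$$H\delta\,V(\mathbf w)\le\delta_*/H+20\delta R\le21\delta R.$$

The adder error contributes at most $5R/H^2$ at $\mathbf w$. Thus $\hat V(\mathbf w)\le22R/H$, and $X_m(\mathbf w)\le44R/H$.

In the quiet case, no client is loud. We have

$$\tau^{\mathbf c}(\mathbf w)=\sum_kV_k(\mathbf w)+\langle\mathbf g(\mathbf a),\mathbf w-\mathbf c\rangle,$$

and the last term is the centered part of $\tau^{\mathbf a}$. Therefore $\|\hat\tau^{\mathbf c}-\tau^{\mathbf c}\|_\varphi\le2\delta/H$.

If $\mathbf c$ is pushed, then $\|\tau^{\mathbf c}\|_\varphi\le\delta/4+2\delta/H\le\delta/2$. This is validity at height $j+1$.

Otherwise, $\tau^{\mathbf c}(\mathbf w)\le f(\mathbf w)-f(\mathbf c)\le\delta/H$, so Lemma 2(1) gives $\hat\tau^{\mathbf c}(\mathbf w)\le11\delta R/H$. Dividing by $\|\hat\tau^{\mathbf c}\|_\varphi>\delta/4$ again yields $X_m(\mathbf w)\le44R/H$.

Since $44/H\le1/(800B^2)$, the cut is sound in both cases.

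## Appendix E: Proof of Lemma 5

Let $F\le\Lambda/\ln J$ be the number of faulty steps. We use only parts 2–4 of Lemma 4, which are deterministic.

*1) Number of Cuts:* By convexity, $\mathcal Q$ contains the copy of $\mathcal W$ shrunk toward $\mathbf w^*$ by the factor $\delta_*/(HG)=3e^{-2\Lambda}/H$. Since $H\le J^8$ and $\Lambda\ge\ln J$,

$$1+\ln\frac{\operatorname{vol}\mathcal W}{\operatorname{vol}\mathcal Q}\le B(2\Lambda+\ln H)\le10B\Lambda.$$

At most $F$ cuts are unsound. Lemma 3 shows that, throughout the run,

$$m\le850B\Lambda,\qquad\varphi(\mathbf w^*)\le J^F\le e^\Lambda.\tag{8}$$

*2) Number of Votes:* A nonfaulty pop removes an invalid anchor, which must have been pushed in a faulty step. Every idle step is faulty. Hence pops and idle steps together number at most $F$.

The scale decreases only at a push, and a push requires $\delta>\delta_*$. Thus $\delta>\delta_*/2$ always, which gives $j\le m+1+2\Lambda/\ln2$.

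The number of pushes is the final $j$ plus the number of pops. The number of steps without a vote is therefore at most

$$2m+1+\frac{2\Lambda}{\ln2}+2F\le1705B\Lambda.$$

Since $N=2000B\Lambda$, there are at least $295B\Lambda$ votes. At most $F\le\Lambda/2$ of them come from faulty steps, which is less than a fraction $1/(B+1)$.

*3) Quality of the Output:* Let $\mathbf a$ be a vote from a nonfaulty step. Then $\|\tau^{\mathbf a}\|_\varphi\le4\delta_*$. By convexity, Lemma 2(1), and (8),

$$f(\mathbf a)-f^*\le-\tau^{\mathbf a}(\mathbf w^*)\le20(B+e^\Lambda)\delta_*\le66Ge^{-\Lambda},$$

where we used $B\le e^\Lambda/11$.

All nonfaulty votes thus lie in the closed convex set $\{\mathbf w\in\mathcal W:f(\mathbf w)\le f^*+66Ge^{-\Lambda}\}$. If $\hat{\mathbf w}$ were outside this set, some closed half-space containing $\hat{\mathbf w}$ would contain only faulty votes. This contradicts the definition of a centerpoint.

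## Appendix F: Proof of Theorem 2

By scaling, assume $G=2$. Let $b=\lfloor B/2\rfloor$ and $b'=B-b$, and write $\mathbf w=(\mathbf x,\mathbf y)\in\mathbb R^b\times\mathbb R^{b'}$. Define

$$\eta=(100b)^{-2},\qquad I_0=TB\ln(1+\rho_1),\qquad s=\frac{\left[5(T+1)^{b+1}e^{2I_0}\right]^{-1/(bb')}}{6b^2}.$$

Draw $\mathbf A\in\mathbb R^{b'\times b}$ with i.i.d. entries uniform on $[-1/b,1/b]$. Independently, draw $\boldsymbol\theta$ uniformly from $[-1,1]^b$. Set

$$f(\mathbf w)=\max\left\{\|\mathbf y-\mathbf A\mathbf x\|_\infty,\ \max_{1\le i\le b}s\eta^i|x_i-\theta_i|\right\}.$$

Then $0\le f\le2$ on the cube, and $f$ vanishes at $(\boldsymbol\theta,\mathbf A\boldsymbol\theta)\in\mathcal W$. Give $f/d_1$ to client 1 and zero to the others. As the subgradient, use the slope of the first maximal affine piece in a fixed order.

*1) Information at the Server:* Let $\mathcal O$ consist of the received signals, all channel coefficients, and all the randomness of the scheme. Given the channels, this randomness, and the earlier received signals, the transmissions of clients $2,\dots,K$ are determined. Client 1 sends $B$ complex symbols of total energy at most $P$ in each round. The chain rule, the Gaussian capacity bound, and Jensen's inequality give

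$$I(\mathbf A;\mathcal O)\le I(\mathbf A,\boldsymbol\theta;\mathcal O)\le I_0.\tag{9}$$

*2) A Successful Run Spans Many Directions:* Regard $\hat{\mathbf w}$ as $\mathbf w_{T+1}$. Suppose, for a contradiction, that $f(\hat{\mathbf w})\le2s\eta^{b+1}$ with probability at least $3/4$. For $1\le i\le b+1$, let $(\mathbf x^i,\mathbf y^i)$ be the first $\mathbf w_t$ with $f(\mathbf w_t)\le2s\eta^i$, if there is one.

The pieces involving $\theta_i,\dots,\theta_b$ never exceed $2s\eta^i$. They affect neither whether $f(\mathbf w_t)\le2s\eta^i$ nor any evaluation made before this first happens. Hence the existence and the value of $\mathbf x^i$ are independent of $\theta_i$.

For each $i\le b$, the probability that $\mathbf x^i$ exists and $|x_i^i-\theta_i|<1/(4b)$ is thus at most $1/(4b)$. With probability at least $1/2$, all $b+1$ points exist and

$$|x_i^i-\theta_i|\ge\frac1{4b}\quad(i\le b),\qquad|x_j^i-\theta_j|\le2\eta^{i-j}\quad(j<i).$$

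On this event, let $\mathbf X$ and $\mathbf Y$ have columns $\mathbf x^i-\mathbf x^{b+1}$ and $\mathbf y^i-\mathbf y^{b+1}$, for $i\le b$. Then

$$|X_{ii}|\ge\frac1{4b}-2\eta,\qquad|X_{ji}|\le4\eta^{i-j}\ \ (j<i),\qquad|X_{ji}|\le2\ \ (j>i).$$

Multiplying each entry $(j,i)$ by $\eta^{(j-i)/2}$ is a similarity transformation. After it, each off-diagonal absolute row sum is at most $6\sqrt\eta/(1-\sqrt\eta)\le6/(99b)$. By Gershgorin's theorem, every eigenvalue has modulus at least $1/(6b)$. Also, $\|\mathbf y^i-\mathbf A\mathbf x^i\|_\infty\le2s\eta$ for all $i$. Hence

$$|\det\mathbf X|\ge(6b)^{-b},\qquad\max_{j,i}|(\mathbf Y-\mathbf A\mathbf X)_{ji}|\le s.\tag{10}$$

*3) These Directions Reveal the Matrix:* Let $\mathcal A(\mathcal O)$ be the set of matrices that satisfy (10) for some $(b+1)$-tuple of the points $\mathbf w_1,\dots,\mathbf w_{T+1}$. We have shown that $\mathbf A\in\mathcal A(\mathcal O)$ with probability at least $1/2$.

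For a fixed tuple, (10) confines each row of the matrix to a set of volume at most $(2s)^b/|\det\mathbf X|\le(12bs)^b$. This set has prior probability at most $(6b^2s)^b$. An independent copy of $\mathbf A$ therefore lies in $\mathcal A(\mathcal O)$ with probability at most

$$(T+1)^{b+1}(6b^2s)^{bb'}=e^{-2I_0}/5.$$

Data processing for relative entropy now gives

$$I(\mathbf A;\mathcal O)\ge\tfrac12\ln(5e^{2I_0})-\ln2>I_0,$$

which contradicts (9).

Hence the expected gap, averaged over the instances, is at least $s\eta^{b+1}/2$. Some instance attains at least this average. Finally, $bb'\ge2B^2/9$ and $(b+1)/(bb')\le4/B$. These give the theorem with $c_B=\eta^{b+1}/(120b^2)$.
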